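# M-Stationarity of Smoothing Strategies for Nonsmooth Nonlinear Programs beyond MPCC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Biegler proved that two smoothing strategies for programs with max operators have M-stationary limits, provided that the reduced Hessians are bounded below and MPCC-LICQ holds. We keep the second-order hypothesis and ask how far the constraint qualification can be relaxed. We give the exact answer when MPCC-LICQ fails only through dependencies among the arguments of the max operators, so that the linearized biactive arguments fill a subspace $X$. The theorem then holds for all problems with a given $X$ if and only if $X$ is a coordinate subspace (square root smoothing), series-parallel (neural network smoothing), or unimodular (Laplace smoothing). If concave kinks are smoothed at $\theta\le1$ times the scale of convex kinks, Laplace smoothing succeeds exactly when the circuit imbalance of $X$ is at most $1/\theta$. No density in the class considered does better. For general dependencies, a variant with $\theta\to0$ and penalized shifts yields M-stationarity at feasible limits that satisfy the no-nonzero-abnormal-multiplier condition.

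## 1 Introduction

The subject of this paper is the nonsmooth program

$$\min\ f(z)\quad\text{s.t.}\quad c(z)=0,\qquad y_j=\max(0,x_j),\quad j=1,\dots,n, \tag{1}$$

where $z=(x,y,q)$ and $f,c$ are twice continuously differentiable. The last constraints are equivalent to $0\le y\perp y-x\ge0$, so (1) is a mathematical program with complementarity constraints (MPCC).

Wang and Biegler [16] approximate (1) by smooth nonlinear programs (NLPs) in two ways: a Bounding Algorithm (BA) and a modified Lin–Fukushima formulation (MLF). Each can use the square root or the neural network smoothing function. Their main result [16, Theorems 3.3–3.6] assumes the linear independence constraint qualification MPCC-LICQ. It states that limits of stationary points are C-stationary, and M-stationary if the reduced Hessians are bounded below. Weaker constraint qualifications are left there as an open problem.

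MPCC-LICQ fails as soon as two max operators share a vanishing argument. It also fails when the arguments are network flows and all flows at a node vanish. The usual weakening, MPCC-MFCQ, does not help, because for (1) it coincides with MPCC-LICQ.

We solve the problem exactly for degeneracies of this kind, which are described by the *argument qualification* of Definition 3.1. This condition holds, for example, whenever $c$ does not depend on $y$ and has independent gradients, however many arguments vanish. The linearized biactive arguments then fill a subspace $X$, which under MPCC-LICQ is the whole space.

We also allow a ratio $\theta\in(0,1]$ between the smoothing parameters of the upper and lower approximations of the max operator. The methods of [16] have $\theta=1$. Under the argument qualification and the second-order hypothesis, Theorem 4.5 gives the following classification, in which $\chi(X)$ is the circuit imbalance.

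| Smoothing function | Ratio | Limits are M-stationary for all problems with space $X$ if and only if |
|---|---|---|
| square root | any fixed $\theta$ | $X$ is a coordinate subspace |
| neural network | $\theta=1$ | $X$ is series-parallel |
| Laplace | any fixed $\theta$ | $\theta\chi(X)\le1$ |

Thus the two functions of [16], which have the same guarantee under MPCC-LICQ, differ once it fails.

Three further results do not need the argument qualification. Theorem 3.3 bounds the number of pairs that violate M-stationarity by the rank defect of MPCC-LICQ, under Clarke's maximal rank condition. Rank defect zero recovers the main result of [16]. Theorems 3.10 and 3.11 give M-stationarity under weaker qualifications when $\theta\to0$.

Section 2 describes the formulations, Section 3 proves the convergence results, and Section 4 shows that the conditions in the table are necessary.

### 1.1 Preliminaries

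Let $z^*$ be feasible for (1), and let $B=\{j: x_j^*=0\}$ be its biactive set. For $j\notin B$, put $s_j^*=1$ if $x_j^*>0$ and $s_j^*=0$ otherwise. Write $e_j^x,e_j^y$ for the unit vectors of the variables $x_j,y_j$. Consider

$$\nu\nabla f(z^*)+\nabla c(z^*)\lambda+\sum_{j=1}^n\big(u_je_j^y-v_je_j^x\big)=0,\qquad v_j=s_j^*u_j\quad(j\notin B). \tag{2}$$

**Definition 1.1.** A solution $(\lambda,u,v)$ of (2) is a *multiplier* if $\nu=1$ and an *abnormal multiplier* if $\nu=0$. It has

- *type C* if $v_j\in\operatorname{conv}\{0,u_j\}$ for all $j\in B$;
- *type M* if, in addition, $v_j\in\{0,u_j\}$ for all $j\in B$ with $u_j>0$.

The point $z^*$ is *C-stationary* or *M-stationary* if it has a multiplier of that type.

These are the usual notions, since the multipliers of $y_j\ge0$ and $y_j-x_j\ge0$ are $v_j-u_j$ and $-v_j$. The kink $-u_j\max(0,x_j)$ in the Lagrangian is concave for $u_j>0$ and convex for $u_j<0$. The dimension $r$ of the space of abnormal multipliers is the *rank defect*. MPCC-LICQ means $r=0$.

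Now let $X$ be a subspace of $\mathbb R^B$. A nonzero vector of $X$ with minimal support is *elementary*. The *circuit imbalance* is

$$\chi(X)=\max\{|g_i/g_j| : g\in X\text{ elementary},\ g_ig_j\ne0\},$$

with $\chi(\{0\})=1$. We call $X$ *unimodular* if $\chi(X)=1$, and a *coordinate subspace* if it is spanned by unit vectors. A *minor* of $X$ is obtained by repeating two operations: *projection* drops a coordinate $j$, and *restriction* first imposes $d_j=0$ and then drops $j$.

**Definition 1.2.** A subspace is *series-parallel* if it is unimodular and no minor of it equals, up to the order and signs of the coordinates,

$$X_4=\{d\in\mathbb R^6: d_4=d_2-d_1,\ d_5=d_3-d_1,\ d_6=d_3-d_2\}.$$

Here $X_4$ is the space of potential differences on the complete graph $K_4$. In any directed graph, the circulations and the potential differences form unimodular spaces. Both are series-parallel if the graph has no $K_4$ minor.

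We use the following known facts.

**Proposition 1.3.**

1. Every $d\in X$ is a sum of elementary vectors $g^l$ with $|d_j|=\sum_l|g_j^l|$ for all $j$.
2. $X$ is unimodular if and only if it is the kernel of a totally unimodular matrix.
3. $\chi(X^\perp)=\chi(X)$, and taking minors does not increase $\chi$.
4. If $X$ is series-parallel and $B\neq\emptyset$, then $X$ or $X^\perp$ contains a vector $e_j$, or a vector $e_i\pm e_j$ with $i\ne j$.

Items 1–3 are [5, Lemma 2.1, Theorem 3.4, Proposition 3.14, Lemma 3.16]. For item 4, the matroid of $X$ is binary by item 2. It has no $M(K_4)$ minor, because unimodular representations are unique up to signs [11]. Such a matroid is a direct sum of series-parallel networks, and so has a circuit or cocircuit with at most two elements [2, 11]. Item 3 gives the coefficients $\pm1$.

### 1.2 Previous Work on Limits of NLP-based Methods

Fukushima and Pang [6], Scholtes [13], and Lin and Fukushima [10] used second-order conditions to exclude pairs of negative biactive multipliers. Like [16], they assume MPCC-LICQ. Theorem 3.3(b) below is a rescaled form of their curvature argument. Hoheisel, Kanzow and Schwartz [7] obtained C-stationarity under MPCC-MFCQ for the relaxations in [10, 13]. For a second-order augmented Lagrangian method with unbounded multipliers, the M-stationarity theorem in [1] again assumes MPCC-LICQ.

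Recently, Wang and Biegler [17] reported piecewise M-stationarity for BA under an additional second-order condition. We do not use that result. Section 4 shows that affine constraints, together with second-order sufficiency in the subproblems, are not enough for such a conclusion.

Other kinds of methods are known to reach M-stationary points under weak qualifications. These include the Kanzow–Schwartz relaxation [9], an augmented Lagrangian method that keeps complementarity in its subproblems [8], and one based on the two-parameter Lasry–Lions envelope [15]. Our question is what smoothing of the max operator achieves. Separate relaxation parameters governed by multiplier signs go back to DeMiguel et al. [4].

Tian and So [14] characterize exact subdifferential chain rules for dependent kinks by requiring that the spans of the convex and concave kink directions meet trivially. We allow these spans to overlap. The limiting multiplier may then fail to have type M, and the main task is to replace it by one that does.

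### 1.3 Smoothing Functions and Their Curvature

We use the construction of Chen and Mangasarian [3].

**Assumption 1.4.** The density $\delta$ is continuous, even and positive, and tends to zero at infinity. Also $\int\delta=1$ and $\int|t|\delta(t)\,dt<\infty$.

Let $D$ be the distribution function of $\delta$, and define

$$m(t,\epsilon)=\int\max(0,t-\epsilon\xi)\,\delta(\xi)\,d\xi,\qquad \kappa=m(0,1),\qquad w(s)=\delta(D^{-1}(s)).$$

With $w(0)=w(1)=0$, the function $w$ is continuous on $[0,1]$, positive on $(0,1)$, and satisfies $w(s)=w(1-s)$. The function $m$ is positively homogeneous, $m(t,1)\to0$ as $t\to-\infty$, and

$$0<m(t,\epsilon)-\max(0,t)\le\kappa\epsilon,\qquad \partial_tm=D(t/\epsilon),\qquad \partial_t^2m=w(\partial_tm)/\epsilon. \tag{3}$$

Let $\omega_-$ and $\omega_+$ be the infimum and supremum of $w(s)/s$ over $0<s\le\frac12$. Direct computation gives:

| Function | $m(t,\epsilon)$ | $w(s)$ | Constants |
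|---|---|---|---|
| square root | $\frac12\big(t+\sqrt{t^2+4\epsilon^2}\big)$ | $2(s(1-s))^{3/2}$ | $\omega_-=0$ |
| neural network | $\epsilon\log(1+e^{t/\epsilon})$ | $s(1-s)$ | $\omega_-=\frac12,\ \omega_+=1$ |
| Laplace | $\max(0,t)+\frac\epsilon2e^{-\lvert t\rvert/\epsilon}$ | $\min(s,1-s)$ | $\omega_-=\omega_+=1$ |

The first two are the functions of [16], whose smoothing parameter is our $2\epsilon$.

For $a,b\ge0$ put

$$H(a,b)=(a+b)\,w\Big(\frac a{a+b}\Big),\qquad H(0,0)=0.$$

This function is symmetric and positively homogeneous, and it is positive exactly when $ab>0$. For $0<a\le b$,

$$H(a,b)=a\,\frac{w(s)}s,\qquad\text{where } s=\frac a{a+b}. \tag{4}$$

## 2 Solution Strategies

### 2.1 Smooth NLP Formulations with Two Scales

Let $\epsilon>0$, $\theta\in(0,1]$ and $\tau=\theta\epsilon$. By (3),

$$m(t,\epsilon)-\kappa\epsilon\le\max(0,t)<m(t,\tau).$$

The MLF formulation is therefore a relaxation of (1):

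$$\min f(z)\quad\text{s.t.}\quad c(z)=0,\qquad m(x_j,\epsilon)-\kappa\epsilon\le y_j\le m(x_j,\tau)\quad\text{for all }j. \tag{5}$$

The BA subproblem imposes one of the two bounds as an equation:

$$\min f(z)\quad\text{s.t.}\quad c(z)=0,\qquad y_j-m(x_j,\epsilon_j)+p_j=0\quad\text{for all }j. \tag{6}$$

Here $(\epsilon_j,p_j)=(\tau,0)$ selects the upper bound and $(\epsilon_j,p_j)=(\epsilon,\kappa\epsilon)$ the lower one.

For Theorem 3.11 only, we also use an elastic formulation. Its shift $p$ is a variable, penalized with a weight $\rho>0$:

$$\min f(z)+\tfrac\rho2\|p\|^2\quad\text{s.t.}\quad c(z)=0,\qquad m(x_j,\epsilon)-\kappa\epsilon\le y_j+p_j\le m(x_j,\tau)\quad\text{for all }j. \tag{7}$$

### 2.2 Bounding Algorithm with Two Scales

Choose $\epsilon^k\to0$ and $\theta^k\in(0,1]$, and set $\tau^k=\theta^k\epsilon^k$. Start with all upper bounds selected, and repeat:

1. Compute a stationary point $z^k$ of (6), with multipliers $(\lambda^k,u^k)$.
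2. For the next subproblem, select the upper bound where $u_j^k>0$ and the lower bound where $u_j^k<0$. Keep the selection where $u_j^k=0$.

For $\theta^k=1$, this iteration and formulation (5) are those of [16].

### 2.3 Sequences Covered by the Analysis

Given $z^k,\lambda^k,u^k$ and $\epsilon_j^k\in\{\epsilon^k,\tau^k\}$, define $s_j^k=D(x_j^k/\epsilon_j^k)$ and

$$L^k(z)=f(z)+c(z)^T\lambda^k+\sum_ju_j^k\big(y_j-m(x_j,\epsilon_j^k)\big),$$

$$T^k=\{d:\nabla c(z^k)^Td=0,\ d_{y,j}=s_j^kd_{x,j}\text{ for all }j\}.$$

**Definition 2.1.** Such a sequence is *admissible* if the following hold.

- **(A1)** $z^k$ converges to a feasible point $z^*$ of (1), and $\nabla L^k(z^k)\to0$.
- **(A2)** $d^T\nabla^2L^k(z^k)d\ge-\alpha^k\|d\|^2$ on $T^k$, where $\alpha^k\ge0$ and $\alpha^k\tau^k\to0$.
- **(A3)** For each $j\in B$ and $\eta>0$, and all large $k$: $u_j^k\ge\eta$ implies $\epsilon_j^k=\tau^k$, and $u_j^k\le-\eta$ implies $\epsilon_j^k=\epsilon^k$.

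At a stationary point of (5), take $u_j^k$ to be the upper multiplier minus the lower one. Take $\epsilon_j^k$ from the active bound, or arbitrarily if neither is active. Then (A3) holds, and $T^k$ lies in the tangent space of the active constraints.

For $\theta^k=1$, condition (A3) is vacuous. Hence the sequences in [16, Theorems 3.5 and 3.6] are admissible. Definition 2.1 also allows stationarity errors that vanish at any rate, and unbounded $\alpha^k$. Remark 3.4 verifies (A3) for BA with other ratios, under the argument qualification.

## 3 Convergence Analysis

### 3.1 Constraint Qualifications

**Definition 3.1.** A feasible point $z^*$

- satisfies the *argument qualification* (AQ) if every abnormal multiplier has $u_B=0$, and only the zero one also has $v_B=0$;
- is *C-regular* if it has no nonzero abnormal multiplier of type C;
- is *M-regular* if it has no nonzero abnormal multiplier of type M.

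C-regularity is Clarke's maximal rank condition for the equations in (1). M-regularity is the usual no-nonzero-abnormal-multiplier condition. Type C together with $u_B=0$ forces $v_B=0$, so

$$\text{MPCC-LICQ}\ \Rightarrow\ \text{AQ}\ \Rightarrow\ \text{C-regular}\ \Rightarrow\ \text{M-regular}.$$

If $c$ does not depend on $y$, every abnormal multiplier has $u=0$. In that case AQ holds whenever $\nabla c(z^*)$ has full column rank.

For $s\in[0,1]^B$, define

$$W=\{d:\nabla c(z^*)^Td=0,\ d_{y,j}=s_j^*d_{x,j}\ (j\notin B)\},\qquad T(s)=\{d\in W:d_{y,j}=s_jd_{x,j}\ (j\in B)\}.$$

Let $X$ and $X(s)$ be the images of $W$ and $T(s)$ under $d\mapsto(d_{x,j})_{j\in B}$. We call $X$ the *argument space* at $z^*$.

**Lemma 3.2.** With $(\lambda,u,v)$ ranging over the abnormal multipliers,

$$X^\perp=\{v_B:u_B=0\},\qquad X(s)^\perp=\{(v_j-s_ju_j)_{j\in B}\}.$$

In particular $\dim X(s)^\perp\le r$.

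If AQ holds, then $X(s)=X$ for all $s$. Moreover, if one multiplier has biactive part $(u_B,v_B)$, then the biactive parts of all multipliers are exactly the pairs $(u_B,v_B+\varphi)$ with $\varphi\in X^\perp$.

*Proof.* A vector $\varphi$ lies in $X(s)^\perp$ exactly when $\sum_{j\in B}\varphi_je_j^x\in T(s)^\perp$. With $s_j=s_j^*$ for $j\notin B$, this means

$$\sum_{j\in B}\varphi_je_j^x=\nabla c(z^*)\lambda+\sum_{j=1}^nu_j(e_j^y-s_je_j^x)$$

for some $\lambda,u$. This is (2) with $\nu=0$ and $v_j=s_ju_j+\varphi_j$ on $B$. The same calculation for $W$ has $u_B=0$. Under AQ the two descriptions agree. The last claim follows because the multipliers form a translate of the space of abnormal multipliers. □

### 3.2 Stationarity of the Limit

#### 3.2.1 C-Stationarity and the Limiting Curvature

**Theorem 3.3.** Let (A1) hold, and let $z^*$ be C-regular.

(a) The sequence $(\lambda^k,u^k,s^k)$ is bounded. Each accumulation point $(\lambda,u,s)$ gives a multiplier of type C, with $v_j=s_ju_j$.

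(b) If the sequence is admissible and $\theta^k\to\theta\in[0,1]$, then each accumulation point satisfies

$$\sum_{j\in B,\ u_j>0}u_jw(s_j)d_j^2\ \le\ \theta\sum_{j\in B,\ u_j<0}|u_j|w(s_j)d_j^2\qquad\text{for all }d\in X(s). \tag{8}$$

(c) In the situation of (b), at most $r$ indices $j\in B$ have $u_j>0$ and $0<s_j<1$. Thus at most $r$ pairs violate the condition for type M.

*Proof.* (a) Let $N^k$ be the matrix with columns $\nabla c_i(z^k)$ and $e_j^y-s_j^ke_j^x$. Then

$$\nabla L^k(z^k)=\nabla f(z^k)+N^k(\lambda^k,u^k).$$

Consider any subsequence on which $s^k\to s$. For $j\notin B$ we have $s_j=s_j^*$. The limit $N$ of $N^k$ has full column rank, since a nonzero kernel vector would give a nonzero abnormal multiplier of type C. So $(\lambda^k,u^k)$ converges on this subsequence, and its limit satisfies (2) with $\nu=1$ and $v_j=s_ju_j$. Compactness of $[0,1]^n$ now gives (a).

(b) We have $T^k=\ker(N^k)^T$ and $T(s)=\ker N^T$. Because $N$ has full column rank, every $d\in T(s)$ is a limit of vectors $d^k\in T^k$. By (3) and (a),

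$$\tau^k(d^k)^T\nabla^2L^k(z^k)d^k=o(1)-\sum_ju_j^k\,w(s_j^k)\,\frac{\tau^k}{\epsilon_j^k}\,(d_{x,j}^k)^2. \tag{9}$$

By (A2), the lower limit of the left side is nonnegative. The ratios $\tau^k/\epsilon_j^k$ are at most one, so the terms with $j\notin B$ or $u_j=0$ tend to zero. By (A3), the remaining ratios tend to $1$ when $u_j>0$ and to $\theta$ when $u_j<0$. This proves (8).

(c) Suppose there are more than $r$ such indices. By Lemma 3.2, $X(s)$ contains a nonzero vector supported on them. For this vector the left side of (8) is positive and the right side is zero, a contradiction. □

For $r=0$ and $\theta^k=1$ this contains Theorems 3.3–3.6 of [16].

**Remark 3.4.** Suppose that the iterates of BA converge to a point satisfying AQ. By Lemma 3.2, all multipliers have the same $u_B$. So $u_B^k$ converges, by Theorem 3.3(a). Step 2 of the algorithm then implies (A3), for any ratios $\theta^k$.

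#### 3.2.2 M-Stationarity with a Fixed Ratio

Fix $\delta$, $\theta\in(0,1]$ and a subspace $X\subset\mathbb R^B$. We say that $(\delta,\theta)$ is *M-convergent on $X$* if the following holds for every problem (1): whenever an admissible sequence with $\theta^k=\theta$ has a limit that satisfies AQ and has argument space $X$, that limit is M-stationary.

We first reduce this property to a finite-dimensional question. A *configuration* consists of a partition $B=J_+\cup J_-$ and numbers $a_j,b_j\ge0$. It defines sets and a quadratic form:

$$F_j=\{-a_j,b_j\}\quad(j\in J_+),\qquad F_j=[-a_j,b_j]\quad(j\in J_-),$$

$$Q(d)=\theta\sum_{j\in J_-}H(a_j,b_j)d_j^2-\sum_{j\in J_+}H(a_j,b_j)d_j^2.$$

The configuration is an *obstruction* for $X$ if

$$Q\ge0\ \text{ on }X\qquad\text{and}\qquad X^\perp\cap\prod_jF_j=\emptyset.$$

An obstruction is *strict* if all $a_j,b_j$ are positive and $Q$ is positive definite on $X$.

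**Lemma 3.5.** If $X$ has an obstruction, it has a strict one.

*Proof.* Move each $j\in J_+$ with $a_jb_j=0$ to $J_-$, and set $a_j=b_j=0$. This does not enlarge $F_j$ and leaves $Q$ unchanged. Now let $0<\eta<1$ and make three changes.

- For $j\in J_+$, multiply $(a_j,b_j)$ by $1-\eta$.
- For $j\in J_-$ with $a_jb_j>0$, multiply it by $1+\eta$.
- For the other $j\in J_-$, add $(\eta,\eta)$.

Every coefficient of $Q$ increases strictly, so $Q$ becomes positive definite on $X$. The compact set $\prod_jF_j$ had positive distance from $X^\perp$, so it stays disjoint from $X^\perp$ for small $\eta$. □

**Theorem 3.6.** The pair $(\delta,\theta)$ is M-convergent on $X$ if and only if $X$ has no obstruction.

If $X$ has an obstruction, there is a problem (1) with linear $f$ and affine $c$ that has the following property. For all small $\epsilon$, both (5) and (6) have a strict local minimizer $z(\epsilon)$ satisfying second-order sufficiency, where the selection in (6) is one that Step 2 preserves. As $\epsilon\to0$, these points converge to a point that satisfies AQ, has argument space $X$, and is not M-stationary.

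*Proof.* To $u\in\mathbb R^B$ and $s\in[0,1]^B$ associate the configuration with $J_+=\{j:u_j>0\}$ and

$$(a_j,b_j)=u_j\,(s_j,1-s_j)\quad(j\in J_+),\qquad (a_j,b_j)=|u_j|\,(1-s_j,s_j)\quad(j\in J_-). \tag{10}$$

Then $H(a_j,b_j)=|u_j|w(s_j)$. Also, the pair $(u_j,s_ju_j+\varphi_j)$ meets the conditions for type M exactly when $\varphi_j\in F_j$. Hence, by Lemma 3.2, if AQ holds and some multiplier has $v_j=s_ju_j$ on $B$, then

$$z^*\text{ is M-stationary}\iff X^\perp\cap\prod_jF_j\ne\emptyset. \tag{11}$$

*Sufficiency.* Take an accumulation point in Theorem 3.3. Since $X(s)=X$, inequality (8) says that $Q\ge0$ on $X$. If $X$ has no obstruction, (11) gives M-stationarity.

*Construction.* Suppose that $X$ has an obstruction. By Lemma 3.5 we may take it strict. It then has the form (10), with all $u_j\ne0$ and $0<s_j<1$.

Put $\theta_j=\theta$ on $J_+$ and $\theta_j=1$ on $J_-$, and let $\xi_j=\theta_jD^{-1}(s_j)$. Let $A$ have full row rank and kernel $X$. With one additional pair $(x_0,y_0)$, consider the instance of (1) given by

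$$f=y_0-\sum_{j\in B}u_j(y_j-s_jx_j),\qquad c=\big(x_0+1,\ A(x_B+y_0\xi/\kappa)\big). \tag{12}$$

Let $z^*$ have $x_0=-1$ and all other entries zero. Its biactive set is $B$ and its argument space is $X$.

Write $(\lambda_0,\lambda)$ for the multipliers of $c$. An abnormal multiplier $(\lambda_0,\lambda,\tilde u,\tilde v)$ satisfies

$$\tilde u_B=0,\qquad \tilde v_B=A^T\lambda,\qquad \tilde u_0=-\lambda^TA\xi/\kappa,\qquad \lambda_0=\tilde v_0=0.$$

Since $A^T$ is injective, AQ holds. The choice $\lambda_0=0$, $\lambda=0$, $u_0=-1$, $v_0=0$, $v_j=s_ju_j$ is a multiplier. So $z^*$ is not M-stationary, by (11).

*The local minimizers.* In (6), select the upper bound on $J_+$ and the lower bound on $J_-\cup\{0\}$. Then $y_0=-\kappa\epsilon\beta$, where

$$\beta=1-m(-1/\epsilon,1)/\kappa\to1.$$

The feasible points of (6) are parametrized by $x_B=\epsilon(\beta\xi+d)$ with $d\in X$. Up to a constant, the objective equals $\epsilon\Psi(d,\beta)$, where

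$$\Psi(d,\beta)=-\sum_{j\in B}u_j\big[m(\beta\xi_j+d_j,\theta_j)-s_jd_j\big].$$

At $(d,\beta)=(0,1)$, formula (3) shows that the gradient in $d$ vanishes and the Hessian form is $Q/\theta$. This form is positive definite on $X$. The implicit function theorem gives stationary points $d(\beta)\to0$ of $\Psi(\cdot,\beta)$ on $X$, with positive definite Hessian. They define strict local minimizers $z(\epsilon)\to z^*$ of (6). The constraint gradients of (6) are independent, so second-order sufficiency holds at $z(\epsilon)$.

The slopes $s_j(\epsilon)=D\big((\beta\xi_j+d_j(\beta))/\theta_j\big)$ tend to $s_j$. Stationarity in $y_j$ shows that the multiplier of pair $j\in B$ is exactly $u_j$. Stationarity in $x_B$ gives $(A^T\lambda)_j=u_j(s_j(\epsilon)-s_j)$, so $\lambda\to0$. Stationarity in $y_0$ then gives $u_0\to-1$.

For small $\epsilon$, every selected bound therefore has a nonzero multiplier of the correct sign. So Step 2 preserves the selection. Also, $z(\epsilon)$ is a stationary point of (5) whose critical cone is the tangent space of (6), so second-order sufficiency holds for (5) as well. These points form admissible sequences with $\alpha^k=0$. □

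A variant of this example is reached from the standard start of BA. Add $\frac12\|x_B\|^2$ to $f$, and give $y_0$ a large coefficient in $f$. The first change perturbs $\Psi$ locally by $O(\epsilon)$ in $C^2$ and gives every subproblem (6) a global minimizer. The second makes $u_0<0$ in the finitely many early subproblems.

We now give a condition that excludes obstructions. The proof uses the separation argument behind Hoffman's circulation theorem, in the form for elementary vectors [12, Section 22].

**Theorem 3.7.** Suppose that $0<\omega_-\le\omega_+<\infty$ and

$$\theta\,\chi(X)\le\omega_-/\omega_+.$$

Then $(\delta,\theta)$ is M-convergent on $X$. On a coordinate subspace, every pair $(\delta,\theta)$ is M-convergent.

*Proof.* Take a configuration with $Q\ge0$ on $X$, and put $\mu_j=\min(a_j,b_j)$. By (4), $\omega_-\mu_j\le H(a_j,b_j)\le\omega_+\mu_j$. Therefore

$$\chi(X)\sum_{J_+}\mu_jd_j^2\le\sum_{J_-}\mu_jd_j^2\qquad(d\in X).$$

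Let $g\in X$ be elementary, scaled so that its smallest nonzero entry has modulus one. All its nonzero entries then have modulus in $[1,\chi(X)]$. Hence

$$\sum_{J_+}\mu_j|g_j|\le\sum_{J_+}\mu_jg_j^2\le\frac1{\chi(X)}\sum_{J_-}\mu_jg_j^2\le\sum_{J_-}\mu_j|g_j|.$$

By homogeneity and Proposition 1.3(1),

$$\sum_{J_+}\mu_j|d_j|\le\sum_{J_-}\mu_j|d_j|\qquad(d\in X). \tag{13}$$

For $j\in J_+$, choose $\varphi_j\in F_j$ with $|\varphi_j|=\mu_j$. The compact convex set

$$\prod_{J_+}\{\varphi_j\}\times\prod_{J_-}[-\mu_j,\mu_j]$$

lies in $\prod_jF_j$. If it missed $X^\perp$, strict separation would give $d\in X$ with

$$\sum_{J_+}\varphi_jd_j-\sum_{J_-}\mu_j|d_j|>0.$$

This contradicts (13). So there is no obstruction, and Theorem 3.6 applies.

Finally, let $X$ be a coordinate subspace, with $Q\ge0$ on $X$. If $e_j\in X$, then $Q(e_j)\ge0$ implies $0\in F_j$, and we take $\varphi_j=0$. Choosing the other $\varphi_j\in F_j$ arbitrarily gives $\varphi\in X^\perp$. □

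### 3.3 The Neural Network Function with a Single Scale

For the neural network function, the first part of Theorem 3.7 requires $\theta\le\frac12$. The methods of [16] have $\theta=1$ and need a different argument. It is modeled on the series and parallel reduction of electrical networks.

In this subsection $H(a,b)=ab/(a+b)$. An *interval* means a set $I=[-a,b]$ with $a,b\ge0$, and we write $H(I)=H(a,b)$. We have $H(a,b)=\min_t\,[t^2a+(1-t)^2b]$, and $1/H(a,b)=1/a+1/b$ for $ab>0$. It follows that

$$H(tI)=|t|H(I),\qquad H(I+I')\ge H(I)+H(I'),\qquad \frac1{H(I\cap I')}\le\frac1{H(I)}+\frac1{H(I')}, \tag{14}$$

where the last inequality assumes $H(I),H(I')>0$.

For $F\subset\mathbb R$ and $h\in\mathbb R$, call the pair $(F,h)$ *good* in either of two cases:

- $h\ge0$, and $F$ contains an interval $I$ with $H(I)\ge h$;
- $h<0$, and $F$ meets every interval $I$ with $H(I)\ge-h$.

If $(F,h)$ is good, then $F\ne\emptyset$ and $(-F,h)$ is good.

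**Lemma 3.8.** Let $(F,h)$ and $(F',h')$ be good.

(a) The pair $(F+F',\,h+h')$ is good.

(b) If $h+h'>0$, the pair $\big(F\cap F',\,hh'/(h+h')\big)$ is good.

*Proof.* Assume $h\ge h'$. If $h\ge0$, fix an interval $I_0\subset F$ with $H(I_0)\ge h$.

(a) There are four cases.

- If $h'\ge0$, apply the second relation in (14).
- Suppose $h<0$. Let $H(I)\ge-h-h'$, and put $t=h/(h+h')\in(0,1)$. Then $F$ meets $tI$ and $F'$ meets $(1-t)I$. So $F+F'$ meets $I$.
- Suppose $h\ge0>h'$ and $h+h'\ge0$. Put $t=-h'/h\in(0,1]$. There is a point $\varphi\in F'\cap(-tI_0)$. Then $F+F'\supset I_0+\varphi\supset(1-t)I_0$, and $H((1-t)I_0)\ge h+h'$.
- Suppose $h\ge0>h'$ and $h+h'<0$. Let $H(I)\ge-h-h'$. By (14), $H(I-I_0)\ge-h'$, so $F'$ meets $I-I_0$. Hence $F+F'$ meets $I$.

(b) Here $h>0$. Put $h''=hh'/(h+h')$. If $h'>0$, apply the third relation in (14). If $h'=0$, then $h''=0$ and both sets contain $0$.

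If $h'<0$, then $h''<0$ and $1/h+1/|h''|=1/|h'|$. For any $I$ with $H(I)\ge|h''|$, relation (14) gives $H(I\cap I_0)\ge|h'|$. So $F'$ meets $I\cap I_0$, and therefore $F\cap F'$ meets $I$. □

**Theorem 3.9.** The neural network function with $\theta=1$ is M-convergent on every series-parallel subspace.

*Proof.* We prove the following claim by induction on $|B|$.

*Claim.* Let $X$ be series-parallel and let the pairs $(F_j,h_j)$ be good. If $\sum_jh_jd_j^2$ is positive definite on $X$, then $X^\perp$ meets $\prod_jF_j$.

The case $B=\emptyset$ is trivial. Otherwise, after a change of signs, Proposition 1.3(4) leaves four cases. Each uses a minor of $X$, which is again series-parallel.

1. **$e_j\in X^\perp$.** Project out $j$. The form remains positive definite. Extend the vector given by induction with any $\varphi_j\in F_j$.

2. **$e_j\in X$.** Then $h_j>0$, so $0\in F_j$. Restrict to $d_j=0$, apply induction, and set $\varphi_j=0$.

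3. **$e_i-e_j\in X^\perp$.** Then $d_i=d_j$ on $X$. Project out $j$, and give coordinate $i$ the pair $(F_i+F_j,h_i+h_j)$, which is good by Lemma 3.8(a). The form remains positive definite. Take the vector given by induction, and split its $i$th entry as $\varphi_i+\varphi_j$ with $\varphi_i\in F_i$ and $\varphi_j\in F_j$. The result lies in $X^\perp$.

4. **$e_i-e_j\in X$.** Then $h_i+h_j>0$. Restrict to $d_j=0$, and give coordinate $i$ the pair $\big(F_i\cap F_j,\,h_ih_j/(h_i+h_j)\big)$, which is good by Lemma 3.8(b). We have

   $$\min_t\big[h_i(d_i-t)^2+h_jt^2\big]=\frac{h_ih_j}{h_i+h_j}\,d_i^2.$$

   So the new form at $d\ne0$ equals the old form at a nonzero vector $d-t(e_i-e_j)\in X$, and is positive. Take $\varphi$ by induction and set $\varphi_j=\varphi_i$. Then $\varphi$ is orthogonal to $X\cap\{d_j=0\}$ and to $e_i-e_j$, which together span $X$.

This proves the claim.

Now suppose that $X$ has a strict obstruction. Put $h_j=H(a_j,b_j)$ on $J_-$ and $h_j=-H(a_j,b_j)$ on $J_+$, so that $Q(d)=\sum_jh_jd_j^2$. The pairs with $j\in J_-$ are good by definition. For $j\in J_+$, an interval that misses $\{-a_j,b_j\}$ lies in $(-a_j,b_j)$ and thus has $H(I)<H(a_j,b_j)$. So these pairs are good too.

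The claim gives $X^\perp\cap\prod_jF_j\ne\emptyset$, a contradiction. Lemma 3.5 and Theorem 3.6 complete the proof. □

### 3.4 Extension to Vanishing Ratios

If $\theta^k\to0$, any density satisfying Assumption 1.4 can be used, and AQ can be weakened.

**Theorem 3.10.** Let $z^*$ be the limit of an admissible sequence with $\theta^k\to0$. Suppose that $z^*$ is C-regular and that, for each $j\in B$, one of the following holds:

(i) for every $s\in[0,1]^B$, some $d\in X(s)$ has $d_j\ne0$;

(ii) $d_j=0$ for all $d\in X$.

Then $z^*$ is M-stationary. In particular, AQ is sufficient, whatever the space $X$.

*Proof.* Take the multiplier of Theorem 3.3, and let $j\in B$ have $u_j>0$ and $0<s_j<1$. Inequality (8) with $\theta=0$ gives $d_j=0$ on $X(s)$. So (i) fails and (ii) holds.

By Lemma 3.2, there is an abnormal multiplier with biactive part $(0,e_j)$. Subtracting $v_j$ times it makes $v_j=0$ and changes no other biactive entry. Doing this for every such $j$ gives a multiplier of type M.

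Under AQ we have $X(s)=X$, so (i) or (ii) holds for each $j$. □

Conditions (i) and (ii) concern one argument at a time, and they allow nested max operators. For example, with the single constraint $x_2=x_1+y_1$, the origin satisfies the hypotheses on $z^*$ but not AQ. The elastic formulation needs neither (i) nor (ii).

**Theorem 3.11.** Let $\theta^k\to0$ and $\rho^k\tau^k\to0$. Let $(z^k,p^k)\to(z^*,0)$ be stationary points of (7). Suppose that the Hessian of the Lagrangian of (7) is bounded below by $-\alpha^k$ on the tangent space of the active constraints, where $\alpha^k\ge0$ and $\alpha^k\tau^k\to0$. If $z^*$ is M-regular, then it is M-stationary.

*Proof.* Define $u^k$ and $\epsilon_j^k$ from the active bounds, as for (5). Then (A1) and (A3) hold.

Given $d$ with $\nabla c(z^k)^Td=0$, put $d_{p,j}=s_j^kd_{x,j}-d_{y,j}$. The vector $(d,d_p)$ is tangent to the active constraints of (7), and $\|d_p\|^2\le2\|d\|^2$. Hence

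$$d^T\nabla^2L^k(z^k)d\ge-(3\alpha^k+2\rho^k)\|d\|^2\qquad\text{on }\ker\nabla c(z^k)^T. \tag{15}$$

Put $t_k=1+\|\lambda^k\|+\|u^k\|$. On a subsequence, $s^k\to s$ and $(1,\lambda^k,u^k)/t_k\to(\nu,\lambda,u)\ne0$. The limit satisfies (2) with $v_j=s_ju_j$.

M-regularity implies that $\nabla c(z^*)$ has full column rank. So every $d\in\ker\nabla c(z^*)^T$ is a limit of vectors in $\ker\nabla c(z^k)^T$. Multiply (15) by $\tau^k/t_k$ and pass to the limit as in (9). Since $t_k\ge1$, condition (A3) applies to every $j\in B$ with $u_j\ne0$. We obtain

$$\sum_{j\in B,\ u_j>0}u_jw(s_j)d_{x,j}^2\le0\qquad\text{for all }d\in\ker\nabla c(z^*)^T.$$

Thus $e_j^x$ lies in the range of $\nabla c(z^*)$ whenever $j\in B$, $u_j>0$ and $0<s_j<1$. By changing $\lambda$, we can replace each such $v_j$ by zero and keep $\nu$ and $u$. The result is a solution of (2) of type M.

If $\nu=0$, M-regularity forces $u=0$. Then no change was made, so $\lambda=0$ as well. This contradicts $(\nu,\lambda,u)\ne0$. Hence $\nu>0$, and division by $\nu$ gives a multiplier of type M. □

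## 4 Examples and Sharpness

By Theorem 3.6, every obstruction yields a problem with linear data whose smoothed local minimizers converge to a point that is not M-stationary. The next lemma reduces the search for obstructions to small spaces.

**Lemma 4.1.** If a minor of $X$ has an obstruction, then so does $X$.

*Proof.* It suffices to treat one operation, which removes a coordinate $j$ and produces $X'$. Take a strict obstruction for $X'$, and add $j$ to $J_-$.

For a projection, set $a_j=b_j=0$. Then $Q\ge0$ on $X$. Any $\varphi\in X^\perp$ with $\varphi_j=0$ gives a vector of $X'^\perp$, so $X^\perp$ misses $\prod_iF_i$.

For a restriction, set $a_j=b_j=\ell$. The old form is positive definite on $X\cap\{d_j=0\}$. Adding $\theta\ell H(1,1)d_j^2$ makes it positive definite on $X$ for large $\ell$. Dropping entry $j$ maps $X^\perp$ into $X'^\perp$, so again $X^\perp$ misses $\prod_iF_i$. □

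### 4.1 Three Obstructions

**Example 4.2 (two proportional arguments).** Let $X$ be spanned by $(t,1)$, with $t\ne0$. Take $J_-=\{1\}$ and $J_+=\{2\}$, with $F_1=[-1,1]$ and $F_2=\{-a,b\}$, where $a,b>|t|$.

Vectors in $X^\perp$ satisfy $\varphi_2=-t\varphi_1$, so $X^\perp$ misses $F_1\times F_2$. The configuration is therefore an obstruction if

$$H(a,b)\le\theta t^2H(1,1).$$

This can be arranged in two situations.

(a) If $\theta|t|>1$, take $a=b=\theta t^2$.

(b) If $\omega_-=0$, take $a=2|t|$. By (4), a suitable $b\ge a$ makes $H(a,b)$ arbitrarily small.

**Example 4.3 (three arguments).** Suppose $\omega_+=\infty$, and let $X=\{d\in\mathbb R^3:d_3=d_1+d_2\}$. Take $J_+=\{3\}$ and

$$F_1=[-1,\ell],\qquad F_2=[-\ell,1],\qquad F_3=\{-2,2\}.$$

The line $X^\perp=\{(t,t,-t)\}$ misses $F_1\times F_2\times F_3$. By (4), we can choose $\ell$ with $\theta H(1,\ell)\ge2H(2,2)$. Then $Q\ge0$ on $X$, so this is an obstruction.

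**Example 4.4 (the graph $K_4$).** Consider the neural network function, with $\theta=1$ and $X=X_4$. Take $J_+=\{4,5,6\}$ and

$$F_1=F_2=F_3=[-960,64],\qquad F_4=F_5=\{-25,100\},\qquad F_6=\{-40,40\}.$$

The values of $H$ are $60$ on $J_-$ and $20$ on $J_+$. On $X_4$ we therefore have

$$Q(d)=60\sum_{i\le3}d_i^2-20\sum_{i<j\le3}(d_i-d_j)^2=20(d_1+d_2+d_3)^2\ge0.$$

Vectors in $X_4^\perp$ satisfy

$$\varphi_1=\varphi_4+\varphi_5,\qquad \varphi_2=\varphi_6-\varphi_4,\qquad \varphi_3=-\varphi_5-\varphi_6.$$

Suppose $\varphi_j\in F_j$ for $j=4,5,6$. If $\varphi_4$ or $\varphi_5$ equals $100$, then $\varphi_1\ge75$. Otherwise, one of $\varphi_2,\varphi_3$ equals $65$. In both cases the bound $64$ is exceeded, so this is an obstruction.

### 4.2 Exact Conditions

**Theorem 4.5.** Let $X\subset\mathbb R^B$ be a subspace and let $\theta\in(0,1]$. M-convergence refers, as in Section 3.2.2, to admissible sequences whose limits satisfy AQ.

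(a) The square root function is M-convergent on $X$ if and only if $X$ is a coordinate subspace.

(b) The neural network function with $\theta=1$ is M-convergent on $X$ if and only if $X$ is series-parallel.

(c) The Laplace function is M-convergent on $X$ if and only if $\theta\chi(X)\le1$. If $\theta\chi(X)>1$, no density satisfying Assumption 1.4 is M-convergent on $X$.

(d) For a density satisfying Assumption 1.4, every subspace admits some ratio that gives M-convergence if and only if $\omega_->0$ and $\omega_+<\infty$.

*Proof.* Sufficiency follows from Theorems 3.7 and 3.9. For necessity, Theorem 3.6 and Lemma 4.1 show that it is enough to find a minor with an obstruction.

Let $g\in X$ be elementary, and let $i\ne j$ lie in its support. Restricting $X$ to that support gives the line spanned by $g$. Projecting onto $\{i,j\}$ then gives the space of Example 4.2, with $t=g_i/g_j$.

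If $\theta\chi(X)>1$, choose $g,i,j$ with $|t|=\chi(X)$ and apply Example 4.2(a). This proves (c).

If $X$ is not a coordinate subspace, some elementary vector has at least two nonzero entries. Example 4.2(b) then applies to every density with $\omega_-=0$. This proves (a). Together with Example 4.3, it also proves (d).

If $X$ is not series-parallel, then either $\chi(X)>1$, which is covered by (c), or $X$ has a minor equal to $X_4$ up to order and signs. A sign change only interchanges $a_j$ and $b_j$, so Example 4.4 applies. This proves (b). □

The bound in Theorem 3.3(c) is also sharp. Problem (12), built from Example 4.2(a), has rank defect one and no multiplier of type M. A product of $r$ independent copies has rank defect $r$, and each of its multipliers violates type M in at least $r$ pairs.

### 4.3 An Example with Nested Max Operators

Conditions (i) and (ii) cannot be omitted from Theorem 3.10. Write $t_j=2y_j-x_j$, which equals $|x_j|$ at feasible points of (1). Let

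$$f=t_1+t_2-2t_3,\qquad c=x_3-t_1+t_2.$$

An abnormal multiplier at the origin is determined by $\lambda$, and it has $u_3=0$ and $v_3=\lambda$. So the origin is C-regular.

For any $\delta$, $\epsilon$ and $\theta$, the point $x=0$, $y=(0,0,\kappa\tau)$ is stationary for (5). Its multipliers are $\lambda=0$ and $u=(-2,-2,4)$, and all slopes equal $\frac12$. Tangent directions have $d_{x,3}=0$, and on them the Hessian form is $2\delta(0)(d_{x,1}^2+d_{x,2}^2)/\epsilon$. So the point is a strict local minimizer, and it tends to the origin as $\epsilon\to0$.

The multipliers at the origin satisfy

$$u_1=2v_1=-2(1-\lambda),\qquad u_2=2v_2=-2(1+\lambda),\qquad u_3=4,\quad v_3=2+\lambda.$$

Type M requires $|\lambda|\le1$ for the first two pairs and $|\lambda|=2$ for the third. Hence the origin is not M-stationary. Since it is M-regular, it cannot be the limit of a sequence satisfying the hypotheses of Theorem 3.11.

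## 5 Conclusions

MPCC-LICQ is not needed for the M-stationarity theorem of [16], and what can replace it depends on the smoothing function. Under the argument qualification we have found the exact conditions on the argument space, in the worst case over all problems with that space. With a single smoothing scale, the square root function tolerates only coordinate subspaces, the neural network function tolerates exactly the series-parallel spaces, and the Laplace function exactly the unimodular ones. With two scales, $1/\chi(X)$ is the largest ratio that any density in the class can use, and the Laplace function attains it. A vanishing ratio with penalized shifts needs only M-regularity at a feasible limit.

All of these M-stationarity results retain a lower bound on the reduced Hessians, and none asserts B-stationarity. Two questions remain open. One is the exact ratio for the neural network function on a general space, which we have placed between $1/(2\chi(X))$ and $1/\chi(X)$. The other is a classification for fixed ratios when the argument qualification fails.
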